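# A method for making almost all trials of an untrusted quantum device conditionally i.i.d.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot-checking certifies averages over the unchecked trials of an experiment, but protocols that consume these trials are usually analyzed for independent and identically distributed (i.i.d.) resources. We show how a user with trusted operations can enforce conditional i.i.d. behavior by padding a block of $n$ trials with random dummy trials and shuffling it secretly. All systems in a trial have fixed finite dimension. For an arbitrary source, $O(\sqrt{n\ln(1/\epsilon)})$ dummies bring all $n$ delivered systems within trace distance $\epsilon$ of a mixture of i.i.d. states. Our main result concerns devices with quantum inputs and arbitrary memory, when the inputs of the block are available in advance. After $O(n^{2/3}\ln^{1/3}(n/\epsilon))$ trials are added or replaced, every such device is within diamond distance $\epsilon$ of one that intercepts a random sample of that order, selects a channel, and applies it independently to all other inputs. For $e^{-cn}\le\epsilon\le1/n$, both costs are optimal up to constants among procedures that reach these forms while leaving the other trials untouched.

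---

A quantum resource that is used many times can drift, remember its earlier uses, or be controlled by an adversary. One defense is to test a random subset of the trials and keep the rest. Zhang, Seshadri and Knill [1] showed that their estimation factors certify an average over the kept trials from a constant expected number of tests, whatever the dependence between trials. Navarro and Zambrano [2] treat many averages at once.

An average is often less than the next protocol needs. Ref. [1] points out that the unchecked systems may feed a block protocol, that performance may be a nonlinear function of the state, and that later use may be incompatible with the test measurement. In each case one would like to know the joint behavior of the unchecked trials. The strongest answer would be that they are i.i.d., with a common state or channel that the tests estimate.

De Finetti theorems give partial answers. A random selection of $o(n)$ out of $n$ systems is close to a mixture of i.i.d. states [3,4]. One can keep nearly all systems by accepting almost-i.i.d. states, which have defects in superposition [5], or by accepting an operator bound with a polynomial prefactor [6]. The robustness of particular tasks is then a separate question [7–9]. Less is known for channels [10]. Ye, Bergh and Datta [11] obtain a mixture of i.i.d. channels on $o(\sqrt n)$ out of $n$ uses. Their exponentially accurate theorem assumes no-signaling, gives almost-i.i.d. channels, and discards a large fraction of the uses. They ask for a theorem that keeps nearly all uses with exponentially small error.

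Here we reach that regime by letting the user randomize a small fraction of the trials. The resulting descriptions are exactly i.i.d. apart from an explicit random sample, and they need no assumption on the memory of the device. Adding systems and shuffling is the blurring operation used by Lami [12]. Noise also improves classical de Finetti bounds [13], and dummy messages hide counts in shuffled private protocols [14]. Our proofs use the Poisson representation [15] and an operator version of the induction of Heilmann and Lieb [16].

*Padding method.* First consider a source that has delivered $n$ systems of dimension $d$. They may be entangled with each other and with an adversary. The user draws a random state, prepares a random number of copies of it, shuffles these dummies into the block, and keeps the first $n$ systems. The random choices stay secret and are not used again. Call the resulting channel $\mathcal R$.

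With the distribution specified in App. C, the expected number of dummies is $O\big(d\sqrt{n(d+\ln(1/\epsilon))}\big)$. If $n$ exceeds a constant multiple of $d+\ln(1/\epsilon)$, there is a measurement $\mathsf M$, whose outcome is a state $\sigma$, such that

$$
(1-\epsilon)\,\mathcal R\ \le\ \int \operatorname{Tr}[\mathsf M(d\sigma)\,\cdot\,]\ \sigma^{\otimes n}.\tag{1}
$$

The inequality means that the difference is completely positive. Thus the padded block is $\epsilon$-close to a mixture of i.i.d. states, and the polynomial prefactor of Ref. [6] becomes $1/(1-\epsilon)$.

Next consider a device that takes an input $A$ and returns an output $B$ in each trial. We allow $N$ consecutive trials to implement any channel

$$
\mathcal D_N:\ A^{\otimes N}\otimes M\to B^{\otimes N}\otimes M',
$$

where $M$ and $M'$ are the initial and final memories. The user holds $n$ inputs, possibly entangled with a reference. Each is withheld with probability $2\gamma$ and passed through a random measure-and-prepare channel. The others are shuffled together with dummy inputs and sent to the device. The user then undoes the shuffle and discards the dummy outputs. For an honest memoryless device, this changes each trial by at most $2\gamma$ in diamond distance.

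The result need not be close to a fixed mixture of i.i.d. channels, because a device can react to the statistics of its inputs. We show that this is the only remaining effect of memory. Let $\tau$ be the maximally mixed state on $B$. A *$\gamma$-sampling channel* is a channel of the form

$$
\mathcal I=\sum_{T\subseteq[n]}\gamma^{|T|}(1-\gamma)^{n-|T|}\int \mathcal N_T(d\Lambda)\otimes\tau^{\otimes T}\otimes\Lambda^{\otimes([n]\setminus T)}.\tag{2}
$$

Here $\mathcal N_T$ is an instrument from $A^{\otimes T}\otimes M$ to $M'$ whose classical outcome is a channel $\Lambda:A\to B$. In effect, the device spot-checks the user on a random set $T$ and then acts identically and independently on the other trials.

Our main result, Thm. D.1, says that every padded device is within diamond distance $\epsilon$ of a $\gamma$-sampling channel. Put $\lambda=\ln(n/\epsilon)$. For fixed dimensions and $C\lambda/n\le\gamma\le1/2$, with $C$ a constant, the expected number of dummies is

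$$
O\big(\sqrt{n\lambda/\gamma}+\lambda/\gamma^2\big).\tag{3}
$$

The choice $\gamma=(\lambda/n)^{1/3}$ makes the numbers of dummy, withheld and intercepted trials all $O(n^{2/3}\lambda^{1/3})$. Alternatively, a fixed relative overhead $O(\gamma)$ gives error $e^{-\Omega(\gamma^3n)}$. Matching lower bounds are proved in App. E.

*Constructing the simulation.* Describe a Poisson number of i.i.d. dummies by their intensity $W$, which is their state multiplied by their mean number. Shuffling in one further system acts as a first-order differential operator in $W$. If $W$ has a Gaussian density, integration by parts transfers these operators to the density. The result is an operator-valued matching polynomial multiplied by the Gaussian. We show that it is positive outside a negligible region, so it defines a measurement. This is the measurement in Eq. (1).

For devices, the simulator uses this measurement twice. On the intercepted inputs, it yields an intensity that imitates the statistics of the user's inputs. The simulator runs the device on dummies of that intensity together with halves of maximally entangled pairs. A second Gaussian measurement, on these pairs, yields $\Lambda$.

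The main difficulty is that Gaussian tails contain nonphysical maps, whose $n$th tensor powers have exponentially large norm. We therefore interpolate between the real device and the simulator inside the physical region. A continuity equation shows that errors enter only through the boundary of that region.

*Application example.* Suppose that a network link is meant to implement an amplitude-damping channel but may have arbitrary memory. Pauli twirling would simplify its errors, at the price of replacing even the honest link by a different channel. Padding changes the honest link by a vanishing amount.

After padding, the user can reserve $k$ of the $n$ inputs for any nonadaptive i.i.d. process-tomography procedure with error probability $\alpha$. In the ideal experiment of Eq. (2), its confidence region contains $\Lambda$ except with probability $\alpha+k\gamma$. Hence a constant number of spot-checks determines, to fixed accuracy, the channel that acts on almost all remaining trials. The real experiment differs from the ideal one by at most $\epsilon$; see App. F.

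*Discussion.* The simulation composes over successive blocks, with arbitrary feedback between them. For sources, the past-conditional state then becomes the actual state of each delivered system in the ideal experiment. Estimation factors can bound the average of any polynomial of that state from either side, however the unchecked systems are used.

The method has costs beyond those of ordinary spot-checking. A block must be stored, and its inputs cannot depend on its own outputs. The shuffle consumes order $n\ln n$ secret bits, so our results do not by themselves prove key or randomness expansion. The constants are large and have not been optimized.

*Conclusion.* Padding and shuffling reduce arbitrary finite-dimensional sources and devices to conditionally i.i.d. behavior on almost all trials. The overhead exponent is $1/2$ for sources and $2/3$ for devices with inputs. The optimal dependence on dimension and an extension to energy-constrained systems remain open.

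## Appendix A: Notation

All systems are finite-dimensional. No bound depends on the memory dimensions. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Diamond distance is $\frac12\|\cdot\|_\diamond$. We identify a map $\Phi$ with its Choi matrix $\sum_{ij}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$.

We say that $\hat X$ *dominates* $X$ if $-\hat X\le X\le\hat X$. Domination is preserved by tensor products, because

$$
2(\hat X\otimes\hat Y\pm X\otimes Y)=(\hat X+X)\otimes(\hat Y\pm Y)+(\hat X-X)\otimes(\hat Y\mp Y).
$$

If a map $\hat\Phi$ dominates $\Phi$, then $\|\Phi\|_\diamond\le\max_\rho\operatorname{Tr}\hat\Phi(\rho)$, where $\rho$ ranges over states.

Let $(F_\alpha)$ be an orthonormal basis of the Hermitian $d\times d$ matrices. Then $\sum_\alpha F_\alpha\otimes F_\alpha$ is the swap $S$. We write $\partial_X$ for the derivative in direction $X$, $\partial_\alpha=\partial_{F_\alpha}$, and $\nabla=\sum_\alpha F_\alpha\partial_\alpha$.

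A standard Gaussian matrix $G$ is Hermitian with density $\varphi(G)\propto e^{-\operatorname{Tr}G^2/2}$. We use the known bound [17, Prop. 6.24]

$$
\mathbb P(\|G\|>2\sqrt d+x)\le e^{-x^2/2}\qquad(x\ge0).\tag{A1}
$$

Integrating it gives $(\mathbb E\|G\|^q)^{1/q}\le2\sqrt d+\sqrt q$ for $q\ge2$.

Our cutoff is the Lipschitz function

$$
\chi_r(X)=\min\{1,\max\{0,\lambda_{\min}(X)+r+1\}\}.
$$

It equals $1$ for $X\ge-rI$ and vanishes unless $X>-(r+1)I$. Almost everywhere, its gradient is a rank-one projector if $0<\chi_r<1$ and is zero otherwise.

For devices we put $a=\dim A$, $b=\dim B$ and $d=ab$. The completely depolarizing channel is $\Delta=I\otimes\tau$. For an operator $X$ on $AB$, define

$$
X_A=\operatorname{Tr}_B(X)/b,\qquad X_0=X-X_A\otimes I.
$$

The map $X\mapsto X_0$ is the orthogonal projection onto the kernel of $\operatorname{Tr}_B$.

## Appendix B: Preliminaries on Gaussian measurements

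For $\theta\ge0$, define a permutation-invariant Hermitian operator on $(\mathbb C^d)^{\otimes k}$ by

$$
E_k(V)=(I-\theta\nabla)^{\otimes k}\varphi(V).
$$

Taylor expansion and integration by parts give, respectively,

$$
\sum_k\frac{\operatorname{Tr}[E_k(V)X^{\otimes k}]}{k!}=e^{\operatorname{Tr}X}\varphi(V-\theta X),\tag{B1}
$$

$$
\int e^{i\operatorname{Tr}(XV)}E_k(V)\,dV=e^{-\operatorname{Tr}X^2/2}(I+i\theta X)^{\otimes k}.\tag{B2}
$$

In particular, $\int E_k=I$.

**Lemma B.1.** *Let $0<\delta<1$, and suppose that*

$$
r\ge1+2\sqrt d+\sqrt{2\ln(1/\delta)},\qquad \mu\ge r^2,\qquad\theta\le\frac1{16\sqrt\mu}.
$$

*Put $E_k^+(V)=E_k(V)$ if $k\le16\mu$ and $V\ge-8\sqrt\mu\,I$, and put $E_k^+(V)=0$ otherwise. Let $E_k^-=E_k-E_k^+$ and $\hat E_k=E_k^++\|E_k^-\|I$. Let $(\pi_k)$ be a probability distribution with $\pi_k\le\mu^k/k!$. Then:*

*(a) $E_k^+\ge0$ and $\int E_k^+\le(1+\delta)I$.*

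*(b) $\sum_k\pi_k\int\|E_k^-\|\le\delta$.*

*(c) For any states $\rho_k$, the measure $\sum_k\pi_k\operatorname{Tr}[\rho_k\hat E_k(V)]\,dV$ has total mass at most $1+2\delta$. Its mass on $\{\lambda_{\min}(V)<-r\}$ is at most $3\delta$.*

Poisson and binomial distributions of mean at most $\mu$ satisfy the condition on $\pi_k$. Part (a) implies that $\hat E_k$ dominates $E_k$. Also,

$$
\hat E_k\le E_k+2\|E_k^-\|I.\tag{B3}
$$

*Proof.* Put $H_k=E_k/\varphi$ and $C=I+\theta V$. Let $H_{j-1}^{(i)}$ denote $H_{j-1}$ acting on the systems $[j]\setminus\{i\}$. Equation (B1) gives $\partial_\alpha H_j=\theta\sum_{i\le j}(F_\alpha)_iH_{j-1}^{(i)}$. Therefore

$$
H_{j+1}=H_j\otimes C-\theta^2\sum_{i\le j}S_{i,j+1}H_{j-1}^{(i)}.\tag{B4}
$$

Suppose that $V\ge-8\sqrt\mu\,I$, so that $C\ge I/2$. We claim that $H_j\ge\frac12H_{j-1}\otimes C\ge0$ for $1\le j\le16\mu$. This holds for $j=1$. If it holds up to $j$, then $S_{i,j+1}\le I\le4C_iC_{j+1}$ and permutation invariance give

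$$
S_{i,j+1}H_{j-1}^{(i)}\le4C_iC_{j+1}H_{j-1}^{(i)}\le8H_j\otimes C.
$$

The factors in each product act on different systems. Hence $H_{j+1}\ge(1-8\theta^2j)H_j\otimes C$. Since $8\theta^2j\le1/2$, the claim follows, and $E_k^+\ge0$.

Taking norms in Eq. (B4) and using induction gives

$$
\|H_k\|\le(1+\theta\|V\|+\theta\sqrt k)^k.\tag{B5}
$$

Write $\delta_k=\int\|E_k^-\|$, and note that $2\sqrt d\le\sqrt\mu$. For $k\le16\mu$, the Cauchy–Schwarz inequality and Eq. (A1) yield

$$
\delta_k\le\Big(\frac54+\frac{1+\sqrt{32}}{16}\Big)^{16\mu}e^{-49\mu/4}\le e^{-3\mu}\le\delta.
$$

This completes (a).

For $x=k/\mu>16$, Eq. (B5), the moment bound after Eq. (A1), and $k!\ge(k/e)^k$ give

$$
\pi_k\delta_k\le\Big[\frac ex\Big(\frac{17}{16}+\frac{\sqrt x}{8}\Big)\Big]^k\le e^{-k}.
$$

Thus $\sum_k\pi_k\delta_k\le e^{-3\mu}+2e^{-16\mu}\le e^{-\mu}\le\delta$, which is (b).

The total mass in (c) follows from Eq. (B3). For the tail, put $\psi=1-\chi_{r-1}$. If $j+1\le16\mu$, then

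$$
\int\psi E_{j+1}=\int\psi E_j\otimes I+\theta\int E_j\otimes\nabla\psi\le\int\psi E_j\otimes I,
$$

because $\nabla\psi\le0$ and $E_j\ge0$ wherever $\nabla\psi\ne0$. Hence $\int\psi E_k\le\mathbb E\psi(G)\,I\le\delta I$ for $k\le16\mu$. By Eq. (B3), $\int\psi\hat E_k\le(\delta+2\delta_k)I$. This last bound also holds for larger $k$, where $E_k^+=0$. Since $\psi=1$ on the set in question, averaging over $k$ proves (c). ∎

## Appendix C: Padding theorem for sources

**Protocol A.** Given $0<\epsilon<1$, set

$$
\delta=\epsilon/2,\qquad r=1+2\sqrt d+\sqrt{2\ln(1/\delta)},\qquad s=4\sqrt n,
$$

and choose $w\ge r+1$.

1. Draw a standard Gaussian matrix $G$ conditioned on $\|G\|\le r$. Put $W=s(G+wI)$.
2. Prepare a Poisson number of dummies, of mean $\operatorname{Tr}W$, each in the state $W/\operatorname{Tr}W$.
3. Shuffle them uniformly with the $n$ given systems, and keep the first $n$.

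**Theorem C.1.** *If $n\ge16r^2$, the channel $\mathcal R$ of Protocol A satisfies Eq. (1) for some measurement $\mathsf M$. In particular, $\mathcal R$ is within diamond distance $\epsilon$ of the right-hand side of Eq. (1).*

The expected number of dummies is $4dw\sqrt n$, and the main text takes $w=r+1$. For bipartite systems one can instead take $w=\sqrt d\,(r+1)$. The dummies are then separable, because $I+X$ is separable for Hermitian $X$ with $\|X\|_2\le1$ [18]. Local operations and shared secret randomness therefore suffice.

*Proof.* Let $X\odot Y$ be $X\otimes Y$ averaged over all permutations of its systems. The dummies have the state

$$
\Pi(W)=e^{-\operatorname{Tr}W}\bigoplus_{N\ge0}\frac{W^{\otimes N}}{N!}.
$$

Put $\theta=1/s$. For a Hermitian $X$ on one system, differentiation with respect to $G$ gives

$$
X\odot\Pi(W)=(\operatorname{Tr}X+\theta\partial_X)\Pi(W).\tag{C1}
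$$

Lemma B.1 applies with $\mu=n/16$. With $\chi=\chi_r(G)$, define

$$
\mathcal H_k(\rho)=\int\chi\ \operatorname{Tr}_{1,\dots,k}[(E_k(G)\otimes I)\rho]\odot\Pi(W)\,dG,\qquad0\le k\le n.
$$

For $\rho=X_1\otimes\dots\otimes X_n$, apply Eq. (C1) to $X_{k+1}$ and integrate by parts in each number sector. By linearity, the result holds for every $\rho$:

$$
(\mathcal H_{k+1}-\mathcal H_k)(\rho)=\theta\int\operatorname{Tr}_{1,\dots,k+1}[(E_k\otimes\nabla\chi\otimes I)\rho]\odot\Pi(W)\,dG.\tag{C2}
$$

On the support of $\chi$, the operators $E_k$, $\nabla\chi$ and $W$ are positive. Thus Eq. (C2) defines a completely positive map, and $\mathcal H_0\le\mathcal H_n$.

Now drop the sectors with fewer than $n$ systems, and keep the first $n$ systems in the others. Since $\chi=1$ when $\|G\|\le r$, the image of $\mathcal H_0$ is at least $(1-\delta)\mathcal R$. The image of $\mathcal H_n$ is at most

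$$
\int\operatorname{Tr}[\chi E_n(G)\,\cdot\,]\,(W/\operatorname{Tr}W)^{\otimes n}\,dG.
$$

By Lemma B.1(a), the operators $\chi E_n/(1+\delta)$ can be completed to a measurement. Finally, $(1-\delta)/(1+\delta)\ge1-\epsilon$. ∎

The argument also covers no-signaling channels. Let $\mathcal L$ be the space of Hermitian $X$ on $AB$ with $\operatorname{Tr}_BX\propto I$. An $n$-use channel is *no-signaling* if no input affects the joint output of the other uses. Equivalently, its Choi matrix lies in $\mathcal L^{\otimes n}$.

**Proposition C.2.** *Let $r$ be as in Protocol A with $d=ab$, and let $n\ge16r^2$. One can shuffle an expected $4d(3r+1)\sqrt n$ uses of a random dummy channel into any no-signaling $n$-use channel so that the channel $\mathcal R$ formed by the first $n$ uses satisfies*

$$
(1-\epsilon)\mathcal R\le\int\Lambda^{\otimes n}\,\nu(d\Lambda)
$$

*for some probability measure $\nu$ on channels.*

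*Proof.* The projection of $G$ onto $\mathcal L$ is $G_{\mathcal L}=G_0+(\operatorname{Tr}G)I/d$, and $\|G_{\mathcal L}\|\le3\|G\|$. Repeat the preceding proof on the normalized Choi state, with

$$
W=s(G_{\mathcal L}+(3r+1)I),\qquad\chi=\chi_r(G)\chi_{3r}(G_{\mathcal L}).
$$

Where $\chi>0$, the state $W/\operatorname{Tr}W$ is the normalized Choi state of a channel. Only directions $X\in\mathcal L$ occur. For these, Eq. (C1) holds, and $\partial_X\chi=\operatorname{Tr}(XD)$ for some $D\ge0$ depending on $G$. Thus Eq. (C2) holds on this input with $D$ in place of $\nabla\chi$. Conclude as before, assigning any missing probability to $\Delta$. ∎

## Appendix D: Padding theorem for devices with memory

Given $0<\epsilon<1$, set

$$
\delta=\frac{\epsilon}{50dn},\qquad r=1+2\sqrt d+\sqrt{2\ln(1/\delta)},
$$

$$
s=16\sqrt{n/\gamma},\qquad\eta=\frac{\gamma}{3rb\sqrt d},\qquad u=\frac{256a}{\eta^2}.
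$$

**Protocol B.**

1. Draw independent standard Gaussian matrices $U$ on $A$ and $V$ on $AB$, conditioned on $\|U\|,\|V\|\le r$. Put $W=s(U+(r+1)I)$ and $\Gamma=\Delta+\eta V_0/(2\gamma)$.
2. Withhold each of the $n$ inputs independently with probability $2\gamma$. Apply $\Gamma$ to each withheld input.
3. Prepare a Poisson number of dummies, of mean $\operatorname{Tr}(W+uI)$, each in the state proportional to the transpose of $W+uI$.
4. Send the remaining inputs and the dummies through the device in uniformly random order. Restore the order and discard the dummy outputs.

We have $\operatorname{Tr}_B\Gamma=I$ and $\|b\Gamma-I\|_2\le1/6$. So $\Gamma$ is separable [18] and is a measure-and-prepare channel.

**Theorem D.1.** *Suppose that $r^2/n\le\gamma\le1/2$. For every family of channels $(\mathcal D_N)_{N\ge0}$, the channel $\mathcal R:A^{\otimes n}\otimes M\to B^{\otimes n}\otimes M'$ implemented by Protocol B is within diamond distance $\epsilon$ of a $\gamma$-sampling channel. The expected number of dummies is*

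$$
16a(r+1)\sqrt{n/\gamma}+2304\,d^3r^2/\gamma^2.
$$

No consistency between different $N$ is required, and the device need not act causally within the block.

*Proof.* The dummy count follows from $\mathbb EU=0$. We prove the distance bound in four steps.

**Step 1: Interpolation.** For $0\le t\le1-2\gamma$, put $p=1-2\gamma-t$. We use two instances of App. B.

| Operators | System | $\theta$ | $\mu$ |
|---|---|---|---|
| $E_k(U)$ | $A$ | $t/(\gamma s)$ | $\gamma n$ |
| $E'_k(V)$ | $AB$ | $t/(u\eta)$ | $ua$ |

Both satisfy the hypotheses of Lemma B.1. From now on $U$ and $V$ range over all Hermitian matrices, with $W=s(U+(r+1)I)$.

Let $J_N$ be the Choi matrix of $\mathcal D_N$, averaged over simultaneous permutations of inputs and outputs. Define

$$
K_j=e^{-\operatorname{Tr}W-ua}\sum_{i,k\ge0}\frac{u^k}{i!\,k!}\operatorname{Tr}_{\text{last }i+k}\!\Big[J_{j+i+k}\big(I^{\otimes j}\otimes(W\otimes I)^{\otimes i}\otimes E'_k(V)\big)\Big].\tag{D1}
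$$

The trace is over the last $i+k$ trials. The memories are never traced in this or the next step.

For $W\ge0$, Eq. (D1) describes the device acting on $j$ inputs together with two kinds of dummies. The first kind has intensity $W^{\mathsf T}$. The second consists of halves of a Poisson number, of mean $ua$, of maximally entangled pairs. These pairs are afterwards weighted by $E'_k(V)$.

Put $R=(\gamma+t)\Delta+\eta V_0$, and define

$$
P_n=\sum_{L\sqcup T\sqcup Q=[n]}p^{|L|}\gamma^{|T|}\,(K_{|L|})_L\otimes\big(E_{|T|}(U)\otimes\tau^{\otimes|T|}\big)_T\otimes R^{\otimes Q},\tag{D2}
$$

$$
\chi=\chi_r(U)\,\chi_{2r}(V_0+t\Delta/\eta),\qquad\Phi_t=\iint\chi P_n\,dU\,dV.
$$

Where $\chi>0$, we have $W\ge0$ and $R\ge(\gamma/b-3r\eta)I\ge0$. Since $\operatorname{Tr}_BR=(\gamma+t)I$, the map $R/(\gamma+t)$ is a channel there.

At $t=0$, both $E_k$ and $E'_k$ are Gaussian densities times the identity. The two kinds of dummies combine into those of Protocol B. Each position outside $L$ contributes $\gamma\Delta+R=2\gamma\Gamma$. Moreover, $\chi=1$ on the event $\|U\|,\|V\|\le r$, whose probability is at least $1-2\delta$. Hence

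$$
\|\Phi_0-\mathcal R\|_\diamond\le4\delta.\tag{D3}
$$

**Step 2: Continuity equation.** Write $K_j[X]=\operatorname{Tr}_{\rm last}[K_{j+1}(I\otimes X)]$ for $X$ on $AB$. Superscripts on derivatives indicate the variable. Differentiating Eq. (D1) and using the symmetry of $J_N$ gives

$$
\partial^U_YK_j=s\big(K_j[Y\otimes I]-(\operatorname{Tr}Y)K_j\big),\qquad
\partial_tK_j=-\frac1\eta\sum_\alpha\partial^V_\alpha K_j[F_\alpha].\tag{D4}
$$

For the second identity, each of the $k$ factors of $E'_k$ has $t$-derivative $-\nabla/(u\eta)$, and $k\,u^k/(u\,k!)=u^{k-1}/(k-1)!$. Termwise differentiation is valid: Eq. (B5) also holds for complex arguments, with $|\theta|$, so the series of entire functions converges locally uniformly.

A permutation-invariant operator is determined by its traces against $g^{\otimes n}$ for Hermitian $g$ on $AB$. As formal power series in $g$,

$$
P:=\sum_m\frac{\operatorname{Tr}[P_mg^{\otimes m}]}{m!}=\mathsf A\mathsf B\mathsf C,
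$$

where $P_m$ is Eq. (D2) on $m$ positions with the same parameters. By Eq. (B1), the factors are

$$
\mathsf A=\sum_j\frac{p^j}{j!}\operatorname{Tr}[K_jg^{\otimes j}],\qquad
\mathsf B=e^{\gamma\operatorname{Tr}g_A}\varphi(U-tg_A/s),\qquad
\mathsf C=e^{(\gamma+t)\operatorname{Tr}g_A+\eta\operatorname{Tr}(Vg_0)}.
$$

Let $\mathsf A[X]$ be $\mathsf A$ with $K_j[X]$ in place of $K_j$. Equation (D4) and $dp/dt=-1$ give

$$
\begin{aligned}
\partial_t\mathsf A&=-\mathsf A[g]-\eta^{-1}\textstyle\sum_\alpha\partial^V_\alpha\mathsf A[F_\alpha],&\quad
s^{-1}\partial^U_{g_A}\mathsf A&=\mathsf A[g_A\otimes I]-(\operatorname{Tr}g_A)\mathsf A,\\
\partial_t\mathsf B&=-s^{-1}\partial^U_{g_A}\mathsf B,\\
\partial_t\mathsf C&=(\operatorname{Tr}g_A)\mathsf C,&\quad
\eta^{-1}\nabla^V\mathsf C&=g_0\mathsf C.
\end{aligned}
$$

Since $g=g_0+g_A\otimes I$, these combine into

$$
\partial_tP+\frac1\eta\sum_\alpha\partial^V_\alpha\big(\mathsf A[F_\alpha]\mathsf B\mathsf C\big)+\frac1s\,\partial^U_{g_A}P=0.\tag{D5}
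$$

Take the part of degree $n$, multiply by $\chi$, and integrate by parts. For almost every $t$,

$$
\frac{d\Phi_t}{dt}=\iint\Big[(\partial_t\chi)P_n+\frac1\eta P_n[\nabla^V\chi]+\frac1s\sum_{i=1}^n(\nabla^U\chi\otimes\tau)_i\otimes P_{n-1}^{(i)}\Big]dU\,dV.\tag{D6}
$$

Here $P_n[X]$ has $K_j[X]$ in place of $K_j$, and $P_{n-1}^{(i)}$ acts on the positions other than $i$.

There is no contribution from infinity. On the support of $\chi$, the operator $R$ is bounded and $W\ge0$. Equation (B5) therefore makes $P_n$, $P_{n-1}$ and $P_n[F_\alpha]$ integrable there, uniformly in $t$. One may insert a radial cutoff and let its radius tend to infinity. This also shows that $\Phi_t$ is absolutely continuous.

**Step 3: Boundary mass.** The integrand of Eq. (D6) vanishes almost everywhere outside $\Omega=\{0<\chi<1\}$. Let $\hat P_n$ be $P_n$ with $E,E'$ replaced by $\hat E,\hat E'$. It dominates $P_n$ on $\Omega$. We claim that, for every input state $\rho$,

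$$
\iint_\Omega\operatorname{Tr}\hat P_n(\rho)\,dU\,dV\le10\delta.\tag{D7}
$$

First fix $W\ge0$, and any state of the memory and of any number of device inputs. Let $\rho_k$ be the state of the $k$ entangled pairs after the device has acted. Its marginal on the retained halves is $(I/a)^{\otimes k}$, whatever the device does. Consider the finite signed measure

$$
\nu(dV)=\sum_k e^{-ua}\frac{(ua)^k}{k!}\operatorname{Tr}[\rho_kE'_k(V)]\,dV.
$$

Apply Eq. (B2) with $X=Y\otimes I/b$ and sum over $k$. This gives

$$
\int e^{i\operatorname{Tr}(YV_A)}\nu(dV)=\exp\Big(-\frac{\operatorname{Tr}Y^2}{2b}+\frac{it\operatorname{Tr}Y}{\eta b}\Big).
$$

Thus, under $\nu$, the matrix $Z=V_A-tI/(\eta b)$ has exactly the law of a standard Gaussian matrix divided by $\sqrt b$. In particular, $\nu(\|Z\|>r)\le\delta$.

Let $\hat\nu$ be the corresponding measure built from $\hat E'$. Equation (B3) and Lemma B.1 show that its total mass is at most $1+2\delta$, and that

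$$
\hat\nu(\|Z\|>r)\le3\delta,\qquad\hat\nu(\lambda_{\min}(V)<-r)\le3\delta.
$$

Since $V_0+t\Delta/\eta=V-Z\otimes I$, the second factor of $\chi$ is less than $1$ only on a set of $\hat\nu$-mass at most $6\delta$.

Now return to $\hat P_n$. Tracing the outputs in $Q$ gives the factor $(\gamma+t)^{|Q|}$. The weights $p^{|L|}\gamma^{|T|}(\gamma+t)^{|Q|}$ form a probability distribution, under which $|T|$ is binomial with mean $\gamma n$. By Lemma B.1(c), the resulting measure on $U$ has total mass at most $1+2\delta$, and mass at most $3\delta$ on $\{\chi_r(U)<1\}$.

For each $U$ with $W\ge0$, weighting the inputs in $T$ by $\hat E_{|T|}(U)^{\mathsf T}$ leaves a positive operator on the other inputs and the memory. The bounds on $\hat\nu$ apply to its normalization. Hence the left side of Eq. (D7) is at most $(3\delta+6\delta)(1+2\delta)\le10\delta$.

The same argument applies with $n-1$ positions, or with one additional maximally mixed device input. Moreover,

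$$
|\partial_t\chi|\le1/\eta,\qquad\|\nabla^U\chi\|\le1,\qquad\|\nabla^V\chi\|\le1.
$$

The last bound holds because $(|v\rangle\langle v|)_0$ is a difference of two positive contractions for every unit vector $v$. Contracting a trial with $I_{AB}$ equals $a$ times feeding it a maximally mixed input and discarding the output. Applying domination to each term of Eq. (D6), we obtain

$$
\|\Phi_{1-2\gamma}-\Phi_0\|_\diamond\le10\delta\kappa,\qquad\kappa=\frac{a+1}{\eta}+\frac ns.\tag{D8}
$$

**Step 4: Normalization.** At $t=1-2\gamma$ we have $p=0$, so only $L=\emptyset$ contributes. Also $R=(1-\gamma)\Lambda$, where $\Lambda=\Delta+\eta V_0/(1-\gamma)$ is a channel wherever $\chi>0$.

Replace $E,E'$ by $E^+,E'^+$ in $\Phi_{1-2\gamma}$, and call the result $\Phi^+$. By Lemma B.1, this changes the map by at most $\delta(1+2\delta)+\delta(1+\delta)\le3\delta$ in diamond norm. With Eqs. (D3) and (D8),

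$$
\|\mathcal R-\Phi^+\|_\diamond\le\xi:=7\delta+10\delta\kappa.
$$

The map $\Phi^+$ has the form of Eq. (2), except that its completely positive instruments are unnormalized. By Lemma B.1(a), each increases trace by a factor of at most $(1+\delta)^2$. Divide by this factor, and complete each instrument with an extra outcome $\Lambda=\Delta$. This gives a $\gamma$-sampling channel $\mathcal I$.

The division changes $\Phi^+$ by at most $3\delta$. The completion adds a completely positive map whose output trace is at most $1-(1-\xi)/(1+\delta)^2\le\xi+2\delta$. Therefore

$$
\tfrac12\|\mathcal R-\mathcal I\|_\diamond\le\xi+\tfrac52\delta\le10\delta(1+\kappa).
$$

Finally, $\gamma\ge r^2/n$ and $r\ge2\sqrt d$ imply $(a+1)/\eta\le3dn$, while $1+n/s\le2dn$. The distance is thus at most $50dn\delta=\epsilon$. ∎

## Appendix E: Tightness of the overhead

Say that a procedure has *overhead $\ell$* if, except with probability $\epsilon$, it passes on all but at most $\ell$ of the given systems untouched, in any order, along with at most $\ell$ other systems. For devices, this condition concerns the inputs sent to the device. The procedure may process the outputs arbitrarily but has no access to the memory. By Chernoff bounds, Protocols A and B have overhead of the same order as their expected costs.

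**Proposition E.1.** *Let $0<\epsilon<1/12$.*

*(a) Let $d\ge2$ and let $n$ be even. Suppose that a procedure of overhead $\ell$ brings every $n$-system state within trace distance $\epsilon$ of a mixture of states $\sigma^{\otimes n}$. Then*

$$
\ell+\sqrt n\ge\min\Big\{\frac n2,\ \frac12\sqrt{n\ln\frac1{4\epsilon}}\Big\}.
$$

*(b) Let $a\ge2$ and $\gamma\le1/2$. Suppose that a procedure of overhead $\ell$ brings every device within diamond distance $\epsilon$ of a $\gamma$-sampling channel. Then*

$$
\ell+\sqrt{\frac n2\ln\frac1\epsilon}\ge\min\Big\{\frac n2,\ \frac14\sqrt{\frac n\gamma\ln\frac1{12\epsilon}}\Big\}.
$$

Let $e^{-cn}\le\epsilon\le1/n$ for a sufficiently small constant $c$. Part (a) then gives $\ell=\Omega(\sqrt{n\ln(1/\epsilon)})$. Part (b) gives $\max\{\ell,\gamma n\}=\Omega(n^{2/3}\ln^{1/3}(1/\epsilon))$. Both match our upper bounds in fixed dimension. Part (b) also shows that the intercepted sample cannot be removed at sublinear overhead.

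*Proof.* (a) Put $x=(\ell+\sqrt n)/n$, and assume $x\le1/2$. Input a binary string of weight $n/2$, and count the ones in the output. The event $\mathcal E$ that this count exceeds $n/2+\ell$ has probability at most $\epsilon$, even together with the event that it is below $n/2-\ell$. So some binomial law gives these two events total probability at most $2\epsilon$. By symmetry and monotonicity in the bias, $\mathrm{Bin}(n,1/2)$ gives $\mathcal E$ probability at most $2\epsilon$.

By Chebyshev's inequality, $\mathrm{Bin}(n,1/2+x)$ gives $\mathcal E$ probability at least $3/4$. Its likelihood ratio to $\mathrm{Bin}(n,1/2)$ has second moment $(1+4x^2)^n$. The Cauchy–Schwarz inequality gives $9/16\le2\epsilon e^{4nx^2}$, which proves (a).

(b) Put $nx=\ell+\sqrt{(n/2)\ln(1/\epsilon)}$, and assume $x\le1/2$. Let the device record whether more than $n/2$ of its inputs are ones. Give the procedure i.i.d. bits of mean $1/2+x$ or $1/2-x$. By Hoeffding's inequality, the recorded bit identifies the mean with error at most $2\epsilon$ in either case. The sampling channel must do so with error at most $3\epsilon$.

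Its memory output depends only on $T$ and the bits in $T$. The two laws of these data have Bhattacharyya coefficient

$$
\big(1-\gamma+\gamma\sqrt{1-4x^2}\big)^n\ge(1-4\gamma x^2)^n\ge e^{-8\gamma nx^2}.
$$

A test with both errors at most $3\epsilon$ forces this coefficient to be at most $2\sqrt{3\epsilon}$. Rearranging proves (b). ∎

## Appendix F: Spot-checking after padding

The variables $\sigma$ and $\Lambda$ belong to the ideal experiment, in which each padded block is replaced by its simulation. Confidence statements about them are made in that experiment. Every prediction about physical systems then transfers to the real experiment, up to the simulation error.

**Corollary F.1.** *Assume that the parameters of each block satisfy the hypotheses of Thm. C.1 or Thm. D.1.*

*(a) An experiment with $h$ independently padded blocks, and arbitrary operations between blocks, is within trace distance $h\epsilon$ of the ideal experiment.*

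*(b) Suppose that $k$ inputs of a device block are prepared independently of the other inputs and the memory. Suppose that the user's test, applied to $\Lambda^{\otimes k}$, returns a set containing $\Lambda$ with probability at least $1-\alpha$ for every channel $\Lambda$. Then its coverage in the ideal experiment is at least $1-\alpha-k\gamma$.*

*(c) For a source, divide each delivered block into groups of $q$ systems, and let $O\ge0$ be an observable on a group. Process the groups in order. Spot-check each independently with probability $\omega$ by measuring $O$, and otherwise use it arbitrarily. In the ideal experiment, the estimation-factor confidence bounds of Ref. [1] hold for the sum of $\operatorname{Tr}(O\sigma^{\otimes q})$ over the unchecked groups, where $\sigma$ is the state of the group's block.*

Every real polynomial in $\sigma$, and its negative, has the form in (c) up to an additive constant. For example, $O=I\pm S$ gives both confidence bounds on the average purity.

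*Proof.* For (a), replace the blocks one at a time. The diamond bounds include the memories and any reference system.

For (b), the set $T$ misses the test inputs with probability at least $1-k\gamma$. Conditional on such a $T$ and on $\Lambda$, these inputs retain their prepared state and pass through $\Lambda^{\otimes k}$.

For (c), include $\sigma$ in the past of each group in its block. Given this past, the next group is in the state $\sigma^{\otimes q}$, whatever was done with the earlier groups. Its test outcome $X\ge0$ therefore has mean $\Theta=\operatorname{Tr}(O\sigma^{\otimes q})$, independently of the decision to check.

For $\beta>0$ and $0\le z\le1/(1-\omega)$, the estimation factor of Ref. [1] is $f=(1-(1-\omega)ze^{-\beta X})/\omega$ on a checked group and $f=z$ otherwise. Let $Y$ indicate that the group is unchecked. Jensen's inequality gives $\mathbb E[fe^{-\beta Y\Theta}\mid\text{past}]\le1$. Iterated conditioning and Markov's inequality then show that

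$$
\sum_iY_i\Theta_i\ge\frac1\beta\Big(\sum_i\ln f_i+\ln\alpha\Big)
$$

with probability at least $1-\alpha$. ∎

## References

[1] Y. Zhang, A. Seshadri and E. Knill, An efficient method for spot-checking quantum properties with sequential trials, arXiv:2602.08114.

[2] M. Navarro and L. Zambrano, Certifying quantum states without independence assumptions, arXiv:2606.31913.

[3] P. Diaconis and D. Freedman, Finite exchangeable sequences, Ann. Probab. 8, 745 (1980).

[4] M. Christandl, R. König, G. Mitchison and R. Renner, One-and-a-half quantum de Finetti theorems, Commun. Math. Phys. 273, 473 (2007).

[5] R. Renner, Symmetry of large physical systems implies independence of subsystems, Nat. Phys. 3, 645 (2007).

[6] M. Christandl, R. König and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. 102, 020504 (2009).

[7] G. Mazzola, D. Sutter and R. Renner, Almost-iid information theory, arXiv:2603.15792.

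[8] B. Bergh and N. LaRacuente, Maximally universal quantum protocols, arXiv:2612.39635.

[9] O. Fawzi, R. Kueng, D. Markham and A. Oufkir, Learning properties of quantum states without the IID assumption, arXiv:2401.16922.

[10] M. Berta, F. Borderi, O. Fawzi and V. B. Scholz, Semidefinite programming hierarchies for constrained bilinear optimization, Math. Program. 194, 781 (2022).

[11] L. Ye, B. Bergh and N. Datta, Quantum de Finetti theorems for states and channels in any distance measure, arXiv:2609.40343.

[12] L. Lami, A solution of the generalised quantum Stein's lemma, arXiv:2408.06410.

[13] Y. Han and J. Niles-Weed, Approximate independence of permutation mixtures, arXiv:2408.09341.

[14] B. Ghazi, R. Kumar, P. Manurangsi and R. Pagh, Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead, Proc. ICML (2020).

[15] C. W. Gardiner and S. Chaturvedi, The Poisson representation. I, J. Stat. Phys. 17, 429 (1977).

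[16] O. J. Heilmann and E. H. Lieb, Theory of monomer-dimer systems, Commun. Math. Phys. 25, 190 (1972).

[17] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (American Mathematical Society, 2017).

[18] L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, Phys. Rev. A 66, 062311 (2002).
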